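# A Sard Theorem for Composite Value Functions and the Cost of Convexifying the Approximate Subdifferential

Claude

*Autonomous unpublished manuscript*

We consider value functions of problems with $n$ parameters and $m$ decision variables in a cube, the objective being a locally Lipschitzian semialgebraic function of $\mathscr C^r$ data. Suppose that the data depend smoothly on the parameter. Then the critical values defined by the approximate subdifferential have Hausdorff dimension at most $m/r$. The main result is that the Clarke critical values have dimension at most $mn/r$. The same bound holds for every locally Lipschitzian semialgebraic combination of finitely many such value functions, however many there are. Both bounds are attained whenever they do not exceed one. For data which are merely $\mathscr C^r$ in the parameter, we obtain the bounds with $n/r$ added. The proof rests on a partition lemma, which also shows that families of altogether $N$ continuous semialgebraic functions of bounded complexity on $\mathbb R^n$ have only $O(N^{n+\varepsilon})$ joint patterns of minimizers.

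## 1. INTRODUCTION

The approximate subdifferential of Mordukhovich [17] and Ioffe [13] is in general nonconvex. For a locally Lipschitzian function on $\mathbb R^n$, its convex hull is Clarke's subdifferential. Henrion [12] pointed to this nonconvexity as a possible source of advantages and showed how varied its topological forms are. His last example is the value function of a $\mathscr C^1$ problem whose approximate subdifferential is disconnected on a dense set. This leads to a quantitative question: how much is lost when the subdifferential of a value function is convexified? We measure the loss by the size of the set of critical values.

Sard theorems for stratifiable functions [5, 14] do not apply, since a function with a dense set of kinks is not stratifiable. The closest earlier result is due to Barbet, Dambrine, Daniilidis, and Rifford [3], who improved work of Rifford [18]; see also [2, 23]. For the minimum of a $\mathscr C^r$ family over a compact $m$-dimensional manifold, they proved that the Clarke critical values are Lebesgue null if $r\ge n+m(n+1)$. The objective has to be smooth there. Moreover, a sum of $k$ such functions, as it occurs in a two-stage program with $k$ scenarios, counts as a problem in $km$ variables.

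We allow nonsmooth composite objectives and prove that the number $k$ plays no role. The condition $r>n+mn$ always suffices, and $r>mn$ suffices if the data are smooth in the parameter. In the latter class the conclusion fails for $r<mn$, and we find the largest possible dimensions. For a single value function they are

$$\min\{1,m/r\}\ \text{ for the approximate subdifferential},\qquad \min\{1,mn/r\}\ \text{ for Clarke's}.$$

Thus convexification costs precisely a factor $n$ in the exponent. As in [12], the case of one parameter is exceptional.

We follow Yomdin [22, 23] in replacing the data by Taylor polynomials on small cubes. The new difficulty is to control which combinations of cubes can be optimal at the same parameter. This is a version, with errors, of the overlay problem for lower envelopes of $N$ algebraic functions of $n$ variables. The bound $O(N^{n+\varepsilon})$ was proved for one envelope by Sharir [19]. For overlays it was proved when $n=2$ [1], when $n=3$ [15], and for piecewise linear functions [16]. We know of no earlier proof for general algebraic functions with $n\ge4$. Our argument uses the polynomial partitions of Guth and Katz [11] and works in every dimension.

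We turn to the definitions. For a locally Lipschitzian $f\colon\mathbb R^n\to\mathbb R$, the Dini subdifferential $\partial^-f(z)$ consists of all $p$ with $f(z+h)\ge f(z)+\langle p,h\rangle-o(|h|)$. The closed unit ball is denoted by $\mathbb B$, and Hausdorff dimension by $\dim_H$.

DEFINITION 1.1 (critical values). Put

$$\partial_af(z)=\limsup_{z'\to z}\partial^-f(z'),\qquad \partial_Cf(z)=\operatorname{co}\partial_af(z),$$

$$\Sigma_a(f)=\{f(z)\mid 0\in\partial_af(z)\},\qquad \Sigma_C(f)=\{f(z)\mid 0\in\partial_Cf(z)\}.$$

DEFINITION 1.2 (value functions). Let $m,n,r$ be positive integers. A *value function of type* $(m,r)$ is a function

$$g(z)=\min\{\Phi(F(x,z))\mid x\in[0,1]^m\},\qquad z\in\mathbb R^n,$$

where $F\in\mathscr C^r(\mathbb R^m\times\mathbb R^n,\mathbb R^q)$ and $\Phi\colon\mathbb R^q\to\mathbb R$ is locally Lipschitzian and semialgebraic. The data are *smooth in the parameter* if all derivatives $\partial_z^\beta F$ exist and are of class $\mathscr C^r$.

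The definition covers smooth objectives, finite minimax problems, and constrained problems which admit an exact penalty. Data which are affine in $z$ are smooth in the parameter.

The following facts are known. The first follows from the definition, the second from [7, Theorem 2.3.9], and the third from the projection formula of [5].

LEMMA 1.1. *Let all functions below be locally Lipschitzian.*

1. *If $f=\min\{f_1,\dots,f_k\}$, then $\partial_af(z)\subseteq\bigcup\{\partial_af_i(z)\mid f_i(z)=f(z)\}$.*
2. *If $f=\Theta(f_1,\dots,f_k)$, then*
$$\partial_Cf(z)\subseteq\operatorname{co}\Big\{\sum_i\theta_ip_i\ \Big|\ \theta\in\partial_C\Theta(f_1(z),\dots,f_k(z)),\ p_i\in\partial_af_i(z)\Big\}.$$
3. *If $U$ is semialgebraic and $a$ is a semialgebraic curve, then for all but finitely many $v$ one has $(U\circ a)'(v)=\langle\xi,a'(v)\rangle$ for every $\xi\in\partial_CU(a(v))$.*

## 2. RESULTS

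A semialgebraic set has *bounded complexity* if the number of variables and the number and degrees of its defining polynomials are bounded. The coefficients are unrestricted. For maps the term refers to the graph. These bounds, and the constants in $O(\cdot)$, may depend on the fixed data and on an exponent $\varepsilon>0$. They never depend on the scale $\eta$ or on the number $N$ introduced below.

We use the following standard facts [4, 9]. Sets defined from sets of bounded complexity by a fixed first order formula have bounded complexity. Multifunctions of bounded complexity have selections of bounded complexity. A set $I\subseteq\mathbb R$ of bounded complexity has $O(1)$ components. A function $h\colon I\to\mathbb R$ of bounded complexity is $\mathscr C^1$ and monotone on $O(1)$ intervals which cover $I$ up to finitely many points. Consequently,

$$\int_I|h'|=O\big(\sup_I|h|\big).\tag{1}$$

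For a locally Lipschitzian semialgebraic $U\colon\mathbb R^M\to\mathbb R$ and $t\ge0$, put

$$\Xi^U_t(a)=\{\xi\mid \operatorname{dist}((a,\xi),\operatorname{gph}\partial_CU)\le t\}.$$

These sets are nonempty and compact, and they depend semialgebraically on $(a,t)$. They satisfy $\Xi^U_t(a)\subseteq\Xi^U_{t+|a-\tilde a|}(\tilde a)$. Their elements obey the chain rule up to a small error.

LEMMA 2.1. *Let $U$ be fixed and $0\le t\le1$. Let $a,\xi\colon I\to\mathbb R^M$ have bounded complexity, with $|a|=O(1)$ and $\xi(v)\in\Xi^U_t(a(v))$. Then*

$$\int_I|\langle\xi,a'\rangle-(U\circ a)'|=O(t).$$

*Proof.* Select $(\tilde a(v),\tilde\xi(v))\in\operatorname{gph}\partial_CU$, with bounded complexity, within distance $t$ of $(a(v),\xi(v))$. By Lemma 1.1, outside a finite set,

$$\langle\xi,a'\rangle-(U\circ a)'=\langle\xi-\tilde\xi,a'\rangle+\langle\tilde\xi,(a-\tilde a)'\rangle+(U\circ\tilde a-U\circ a)'.$$

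Here $a$ and $\tilde\xi$ are $O(1)$, while $\xi-\tilde\xi$, $a-\tilde a$, and $U\circ\tilde a-U\circ a$ are $O(t)$. Now apply (1) to each term. ∎

Next we localize a value function $g$ of type $(m,r)$. Fix a bounded set of parameters. Put $s=r$; if the data are smooth in the parameter, $s$ may instead be any integer with $s\ge r$. Let $1/\delta$ be a large integer and put

$$\eta=\delta^r,\qquad w=\eta^{1/s}.$$

Divide $[0,1]^m$ into $\delta^{-m}$ cubes $c=x_c+\delta[0,1]^m$. Cover the parameter set by $O(w^{-n})$ cubes $Q=z_Q+w[0,1]^n$. For a fixed $Q$ we use the variable $\zeta$ given by $z=z_Q+w\zeta$, and keep the names of all functions. This change of variable preserves critical values.

For each $c$, Taylor's formula gives

$$F(x_c+\delta y,z_Q+w\zeta)=T_c(y,\zeta)+R_c(y,\zeta).$$

Here $T_c$ is a polynomial of degree less than $r$ in $y$ and less than $s$ in $\zeta$, with coefficients $O(1)$. The remainder and its first derivatives are $O(\eta)$ on $[0,1]^m\times[-2,2]^n$. For $s=r$ this follows by expanding in all variables together. For $s>r$, expand first in $y$ and then expand the coefficients in $\zeta$. The two remainders have $\mathscr C^1$ norms $O(\delta^r)$ and $O(w^s)$.

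Identify with $\mathbb R^M$ the space of triples $(\pi,t,b)$, where $\pi\colon\mathbb R^m\to\mathbb R^q$ is a polynomial of degree less than $r$, $t\in\mathbb R$, and $b\in\mathbb R^m$. Define

$$U(\pi,t,b)=\min\{\Phi(\pi(y))+|ty-b|\mid y\in[0,1]^m\}.$$

This function is locally Lipschitzian and semialgebraic, and it does not depend on $\eta$, $Q$, or $c$. Finally, put

$$A_c(\zeta)=(T_c(\cdot,\zeta),0,0),\qquad \psi_c(\zeta)=\min_{x\in c}\Phi(F(x,z_Q+w\zeta)).$$

Then $g=\min_c\psi_c$, and $A_c$ is a polynomial map of bounded degree with coefficients $O(1)$.

LEMMA 2.2. *There is a constant $L$ such that, for all $c$ and all $\zeta\in(-2,2)^n$,*

$$|\psi_c(\zeta)-U(A_c(\zeta))|\le L\eta,\qquad \partial_a\psi_c(\zeta)\subseteq DA_c(\zeta)^{T}\,\Xi^U_{L\eta}(A_c(\zeta))+L\eta\mathbb B.$$

*Proof.* The first assertion follows from $R_c=O(\eta)$. For the second, let $p\in\partial^-\psi_c(\zeta_0)$, and let $y_0$ be a minimizer at $\zeta_0$. For a suitable $t=O(\eta)$,

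$$\Phi(T_c(y,\zeta)+R_c(y,\zeta))\le\Phi(T_c(y,\zeta)+R_c(y_0,\zeta_0))+t|y-y_0|+t|\zeta-\zeta_0|.$$

Put $e=(R_c(y_0,\zeta_0),t,ty_0)$, so that $|e|=O(\eta)$. Minimization over $y$ gives

$$\psi_c(\zeta)\le U(A_c(\zeta)+e)+t|\zeta-\zeta_0|.$$

The choice $y=y_0$ shows that equality holds at $\zeta_0$. Hence $p$ is a Dini subgradient of the right-hand side at $\zeta_0$. By Lemma 1.1,

$$p\in DA_c(\zeta_0)^T\partial_CU(A_c(\zeta_0)+e)+t\mathbb B.$$

This proves the inclusion for Dini subgradients. Its right-hand side has a closed graph, so it passes to $\partial_a\psi_c$. ∎

An approximate subgradient of $g$ comes from a single cube. For this reason Yomdin's argument applies to it directly.

THEOREM 2.1. *If $g$ is a value function of type $(m,r)$ on $\mathbb R^n$, then $\dim_H\Sigma_a(g)\le(m+n)/r$. If the data are smooth in the parameter, then $\dim_H\Sigma_a(g)\le m/r$.*

*Proof.* Fix $Q$ and $c$. Let $Y$ consist of those $\zeta\in[0,1]^n$ for which some $\xi\in\Xi^U_{L\eta}(A_c(\zeta))$ satisfies $|DA_c(\zeta)^T\xi|\le L\eta$. Put $I=U(A_c(Y))$.

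For $v\in I$ select such a pair $\zeta(v),\xi(v)$, with bounded complexity, for which $U(A_c(\zeta(v)))=v$. With $a=A_c\circ\zeta$ we have

$$1=(U\circ a)'\le|(U\circ a)'-\langle\xi,a'\rangle|+L\eta|\zeta'|$$

outside a finite set. By Lemma 2.1 and (1), $I$ has measure $O(\eta)$. It also has $O(1)$ components. Hence its $L\eta$-neighborhood is covered by $O(1)$ intervals of length $\eta$.

By Lemmas 1.1 and 2.2, these neighborhoods contain all values $g(z)$ with $0\in\partial_ag(z)$ and $z$ in the fixed bounded set. There are $O(\eta^{-m/r-n/s})$ pairs $(Q,c)$. Exhausting $\mathbb R^n$ by countably many bounded sets, we obtain $\dim_H\Sigma_a(g)\le m/r+n/s$. Take $s=r$, or let $s\to\infty$. ∎

A Clarke subgradient may involve $n+1$ cubes. For a combination of $k$ value functions, the number of cubes involved grows with $k$. The next lemma shows that the total cost is nevertheless only that of choosing $n$ cubes.

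Call a finite subset of $\mathbb R^n$ *generic* if all coordinates of all its points are algebraically independent over $\mathbb Q$. Every finite set can be made generic by an arbitrarily small displacement.

LEMMA 2.3. *Let $\varepsilon,\eta>0$, and let $\mathscr L_1,\dots,\mathscr L_k$ be disjoint sets of altogether $N$ labels. To each label $\lambda$ let there be assigned a continuous function $\Psi_\lambda\colon\mathbb R^n\to\mathbb R$ and an open set $V_\lambda\subseteq\mathbb R^n$, both semialgebraic of bounded complexity. Let $Z\ne\emptyset$ be finite and generic. Suppose that certain labels are declared to be used at each $\zeta\in Z$, and that every $\lambda\in\mathscr L_i$ used at $\zeta$ satisfies*

$$\zeta\in V_\lambda,\qquad \Psi_\lambda(\zeta)\le\Psi_\mu(\zeta)+\eta\quad\forall\mu\in\mathscr L_i.\tag{2}$$

*Then there are $Z'\subseteq Z$ and a semialgebraic set $Y\supseteq Z'$ of bounded complexity such that:*

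1. $\#Z\le CN^{n+\varepsilon}\,\#Z'$.
2. *$Y\subseteq V_\lambda$ for every label $\lambda$ used at some point of $Z'$.*
3. *$|\Psi_\lambda-\Psi_\mu|\le CN^\varepsilon\eta$ on $Y$ whenever $\lambda,\mu$ belong to the same $\mathscr L_i$ and are used at points of $Z'$.*

*The constant $C$ and the complexity of $Y$ depend only on $n$, $\varepsilon$, and the given complexity bound.*

*Proof.* We use three known results.

- For each finite $Z\subset\mathbb R^n$ and each integer $D\ge1$, there is a nonzero polynomial of degree at most $D$ with the following property. The complement of its zero set has at most $C_0D^n$ components, called cells, and each cell contains at most $C_0D^{-n}\#Z$ points of $Z$ [11].
- A real algebraic hypersurface of bounded degree meets at most $E=C_1D^{n-1}$ of these cells [21, Theorem A.2]. Hence the same holds for the boundary of a semialgebraic set of bounded complexity.
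- For $J\ge1$ polynomials of bounded degree, $\mathbb R^n$ can be divided into polynomially many (in $J$) connected semialgebraic sets of bounded complexity on which all of them have constant sign [6].

The constants $C_0,C_1$ do not depend on $D$. We fix a large $D$ at the end of the proof. Let $H_0=\lceil C_0D^n\rceil$, and put

$$H=H_02^{H_0},\qquad \varphi(\nu)=\nu\min\{\nu-1,H\}\quad(\nu=0,1,2,\dots).$$

We construct decreasing sequences of sets $Z_j$ and $Y_j$ with $Z_j\subseteq Y_j$. At stage $j$, every label $\lambda\in\mathscr L_i$ used in $Z_j$ has a *representative* $\lambda^*\in\mathscr L_i$ such that

$$|\Psi_\lambda-\Psi_{\lambda^*}|\le\tau_j:=(2^j-1)\eta\quad\text{on }Y_j.\tag{3}$$

Let $\nu_i$ be the number of representatives in $\mathscr L_i$. Let $u$ be the number of labels used in $Z_j$ for which $Y_j\not\subseteq V_\lambda$. The *weight* of the stage is the integer

$$W_j=u+\sum_i\varphi(\nu_i).$$

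Initially $Z_0=Z$, $Y_0=\mathbb R^n$, and each used label represents itself. Thus $W_0\le(H+1)N$.

Suppose that $W_j>0$ and $\#Z_j\ge2\binom{D+n}{n}$. Partition $Z_j$ by a polynomial of degree at most $D$. For each cell $\Delta$ we define a candidate for the next stage, with the sets $Z_j\cap\Delta$ and $Y_j\cap\Delta$.

Call two representatives in $\mathscr L_i$ *close on* $\Delta$ if their functions differ by at most $\tau_j+\eta$ throughout $\Delta$. Among the representatives of the labels in $\mathscr L_i$ used in $Z_j\cap\Delta$, retain a maximal family in which no two are close on $\Delta$. Replace every other one by a retained one which is close to it. Then (3) holds with $2\tau_j+\eta=\tau_{j+1}$. Denote the new counts by $u(\Delta)$ and $\nu_i(\Delta)$.

A label counted in $u(\Delta)$ was counted in $u$. Its set $V_\lambda$ meets $\Delta$ without containing it, so $\Delta$ meets the boundary of $V_\lambda$. Therefore

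$$\sum_\Delta u(\Delta)\le Eu.\tag{4}$$

Fix $i$. For a representative $\alpha\in\mathscr L_i$, let $S_\alpha$ be the set of cells in which it is retained. We claim that

$$\#(S_\alpha\cap S_\beta)\le E\qquad(\alpha\ne\beta).\tag{5}$$

Indeed, let $\Delta\in S_\alpha\cap S_\beta$. By (2) and (3), the difference $\Psi_\alpha-\Psi_\beta$ is at most $\tau_j+\eta$ at some point of $\Delta$, and at least $-(\tau_j+\eta)$ at some point of $\Delta$. Being connected, $\Delta$ is therefore not contained in the set

$$\{|\Psi_\alpha-\Psi_\beta|>\tau_j+\eta\}.$$

It does meet this set, since $\alpha$ and $\beta$ are not close on $\Delta$. So $\Delta$ meets its boundary, and (5) follows.

Summing (5) over all pairs gives

$$\sum_\Delta\nu_i(\Delta)(\nu_i(\Delta)-1)\le E\nu_i(\nu_i-1).$$

By (5) again, the sets $S_\alpha$ with more than $E$ elements are pairwise different. There are thus at most $2^{H_0}$ of them, whence

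$$\sum_\Delta\nu_i(\Delta)=\sum_\alpha\#S_\alpha\le E\nu_i+H.$$

Use the first inequality if $\nu_i\le H+1$, and the second otherwise. In both cases,

$$\sum_\Delta\varphi(\nu_i(\Delta))\le(E+1)\varphi(\nu_i).\tag{6}$$

By (4) and (6), the weights of all candidates add up to at most $(E+1)W_j$.

Genericity implies that fewer than $\binom{D+n}{n}$ points of $Z_j$ lie on the zero set of the partitioning polynomial. Call a cell *rich* if it contains at least $\#Z_j/(4C_0D^n)$ points of $Z_j$. The rich cells contain at least a quarter of $Z_j$, so there are at least $D^n/(4C_0)$ of them. Choose a rich cell of least weight for the next stage. Then

$$\#Z_{j+1}\ge\frac{\#Z_j}{4C_0D^n},\qquad W_{j+1}\le\frac{C_2}{D}W_j,$$

where $C_2$ is independent of $D$.

For $D>C_2$ the construction stops at a stage

$$J\le1+\frac{\log((H+1)N)}{\log(D/C_2)}.$$

Fix $D$ so large that $(4C_0D^n)^J=O(N^{n+\varepsilon/2})$ and $2^J=O(N^\varepsilon)$.

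If $\#Z_J<2\binom{D+n}{n}$, then $\#Z=O(N^{n+\varepsilon})$. In this case any one-point set $Y=Z'\subseteq Z$ will do.

Otherwise $W_J=0$. Then $u=0$, and each $\mathscr L_i$ has at most one representative. So assertions 2 and 3 hold for $Z_J$ and $Y_J$. Apply the third result quoted above to the $J$ partitioning polynomials. Each resulting piece which meets $Y_J$ lies in $Y_J$, and there are $O(N^{\varepsilon/2})$ pieces. Let $Y$ be a piece containing the largest number of points of $Z_J$, and put $Z'=Z_J\cap Y$. ∎

The separation of the sets $S_\alpha$ into small and large ones has a precedent in the block decompositions of Davenport–Schinzel sequences [20]. Before returning to critical values, we record what the lemma says about overlays.

COROLLARY 2.1. *Let $\mathscr L_1,\dots,\mathscr L_k$ be nonempty families of altogether $N$ continuous semialgebraic functions of bounded complexity on $\mathbb R^n$. Let $E_i(z)$ be the set of members of $\mathscr L_i$ which are minimal at $z$. For each $\varepsilon>0$, the pattern $(E_1(z),\dots,E_k(z))$ takes $O(N^{n+\varepsilon})$ different values, uniformly in $k$.*

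*Proof.* Choose one point for each pattern. Let $\gamma>0$ be smaller than all positive differences between members of the same family at these points. Choose $\eta>0$ with $(CN^\varepsilon+1)\eta<\gamma$. Make the points generic, changing all function values by less than $\eta/2$. Declare the original minimizers to be used, and take $V_\lambda=\mathbb R^n$.

By assertion 3 of Lemma 2.3, all points of $Z'$ come from the same pattern. Hence $\#Z'=1$. ∎

Under the customary general position assumptions, a pattern accounts for only $O(1)$ vertices of the overlay of the minimization diagrams. So the number of these vertices is $O(N^{n+\varepsilon})$ as well.

Lemma 2.3 compares function values only, whereas criticality concerns derivatives. To pass from the former to the latter, we approximate all relevant subgradients by vector fields from one finite-dimensional space. The degree of the approximating polynomials may be large, but their number has to be very small.

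LEMMA 2.4. *Let $\Gamma\subset\mathbb R^p\times\mathbb R^q$ be compact and subanalytic, let $S$ be its projection onto $\mathbb R^p$, and let $\varepsilon>0$. There is a constant $C$ such that, for all small $\eta>0$, there is a set $\mathscr P$ of at most $\eta^{-\varepsilon}$ polynomial maps with*

$$\min_{P\in\mathscr P}\operatorname{dist}((a,P(a)),\Gamma)<\eta\qquad\forall a\in S.$$

*Their degrees are at most $C$, and their coefficients are at most $\eta^{-C}$ in modulus.*

*Proof.* We work with globally subanalytic sets, which form a polynomially bounded o-minimal structure [9]. We use induction on $\dim S$, starting from the empty set.

Choose a globally subanalytic map $h$ on $S$ whose graph lies in $\Gamma$. By [8, Corollary 2.15], there are finitely many tuples of *terms* such that, at each $a\in S$, one of them has the value $h(a)$. Terms are built from coordinates and constants by the following operations:

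- sums and products;
- the power $t^{-1}$, taken to be zero at $t=0$, and the powers $t^{1/j}$, taken to be zero for $t\le0$;
- restricted analytic functions, that is, functions analytic near a cube $[-1,1]^l$ and replaced by zero outside it.

Let $\mathscr T$ be the finite set of all subterms which occur. Decompose $S$ into cells on which each of them is continuous and has constant sign. Let $S'$ be the closure of the union of the frontiers of these cells. Then $S'\subset S$ is compact and has smaller dimension. On $S\setminus S'$, each subterm is continuous and has locally constant sign.

Apply the induction hypothesis to $\Gamma\cap(S'\times\mathbb R^q)$, with $\eta/2$ and $\varepsilon/2$. On a ball containing $S$, the resulting polynomials have Lipschitz constants bounded by a fixed power of $1/\eta$. Hence, for a large fixed $B_1$, they also serve all points within distance $\eta^{B_1}$ of $S'$.

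It remains to treat the compact set

$$S_\eta=\{a\in S\mid\operatorname{dist}(a,S')\ge\eta^{B_1}\}.$$

For $t\in\mathscr T$, the maximum of $|t|+|t^{-1}|$ on $S_\eta$ is a finite, globally subanalytic function of $\eta$. It is therefore polynomially bounded. So there is $B_2$ such that at each point of $S_\eta$ either $t=0$ or $\eta^{B_2}\le|t|\le\eta^{-B_2}$.

Put $\kappa=\eta^{\varepsilon'}$. Divide $S_\eta$ into classes according to the following data:

- a tuple of terms which gives $h$;
- the sign of each $t\in\mathscr T$ and, if $t\ne0$, the integer part of $\kappa^{-1}\log|t|$;
- for each occurrence of a restricted analytic function, whether its argument lies in the cube.

There are $O((\kappa^{-1}\log(1/\eta))^{\#\mathscr T})$ classes. For a small fixed $\varepsilon'>0$, this number is at most $\eta^{-\varepsilon/2}$.

We claim that, for each fixed $B>0$, every subterm can be approximated on each class within $\eta^B$ by a polynomial of bounded degree with coefficients $\eta^{-O(1)}$. This is clear for coordinates and constants, and we proceed by induction on the term.

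Consider its outermost operation, and fix a point of the class. Sums and products are already polynomials. If one of the zero conventions applies at the fixed point, the term vanishes on the whole class. Otherwise, replace the operation by its Taylor polynomial of degree $d$ at the value of its arguments at that point.

On the class, the arguments have relative variation $O(\kappa)$. So the Taylor error is at most $C_d\eta^{-B_2}\kappa^{d+1}$, which is below $\eta^B/2$ for a large fixed $d$. The coefficients of the Taylor polynomial are bounded by a fixed power of $1/\eta$. So is its Lipschitz constant on the set where all arguments have modulus at most $2\eta^{-B_2}$. We may therefore substitute the polynomial approximations of the arguments given by the induction hypothesis with a larger exponent. This proves the claim.

Taking $B=2$ gives one polynomial map for each class. Together with those obtained from $S'$, there are at most $\eta^{-\varepsilon}$ maps when $\eta$ is small. ∎

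Call an affine combination *normalized* if its coefficients lie in $[-1,1]$. Every nonempty compact subset of an $M$-dimensional space contains $M+1$ points, possibly repeated, of which all its points are normalized affine combinations. To see this, take a simplex of maximal volume in the affine hull with vertices in the set, and use Cramer's rule. We call such points a *frame* of the set.

COROLLARY 2.2. *Let $U\colon\mathbb R^M\to\mathbb R$ be locally Lipschitzian and semialgebraic. Fix a closed ball in $\mathbb R^M$ and $L,\varepsilon>0$. For small $\eta>0$ there is a set of at most $\eta^{-\varepsilon}$ tuples $P=(P_0,\dots,P_M)$ of polynomial maps of bounded degree with the following property. For each $a$ in the ball, some tuple satisfies:*

1. *$P_j(a)\in\Xi^U_{(L+5)\eta}(a)$ for all $j$.*
2. *Every element of $\Xi^U_{L\eta}(a)$ lies within $(M+1)\eta$ of a normalized affine combination of the $P_j(a)$.*

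*Proof.* For $a$ in the ball and $t\in[0,1]$, select a frame $h(a,t)$ of $\Xi^U_t(a)$ semialgebraically. Apply Lemma 2.4 to the closure of the graph of $h$, and fix $t=(L+2)\eta$ in the resulting polynomials.

For each $a$, one of them has a value within $\eta$ of some $h(\tilde a,\tilde t)$ with $|\tilde a-a|<\eta$ and $|\tilde t-t|<\eta$. Both assertions now follow from

$$\Xi^U_{L\eta}(a)\subseteq\Xi^U_{\tilde t}(\tilde a)\subseteq\Xi^U_{(L+4)\eta}(a).\qquad∎$$

We can now prove the main result.

THEOREM 2.2. *Let $g_1,\dots,g_k$ be value functions of type $(m,r)$ on $\mathbb R^n$, where $k$ is arbitrary. Let $\Theta\colon\mathbb R^k\to\mathbb R$ be locally Lipschitzian and semialgebraic, and put $G=\Theta(g_1,\dots,g_k)$. Then*

$$\dim_H\Sigma_C(G)\le\frac{mn+n}{r}.$$

*If all data are smooth in the parameter, then*

$$\dim_H\Sigma_C(G)\le\frac{mn}{r}.$$

*Proof.* Fix a bounded set of parameters and a small $\varepsilon>0$. Localize all the $g_i$ with the same $\delta$, $\eta$, and $w$, and fix a cube $Q$. This gives $U_i$, $A_{i,c}$, and $\psi_{i,c}$, with a common constant $L$ in Lemma 2.2. Apply Corollary 2.2 to each $U_i$, on a fixed ball containing all values of the maps $A_{i,c}$ on $[-2,2]^n$.

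Let $\mathscr L_i$ consist of the triples $\lambda=(i,c,P)$, where $P$ is one of the tuples obtained for $U_i$. The total number of labels is

$$N=O(\eta^{-m/r-\varepsilon}).$$

For $\lambda=(i,c,P)$ write $A=A_{i,c}$, and define

$$\Psi_\lambda=U_i\circ A,\qquad \omega_{\lambda,j}(\zeta)=DA(\zeta)^TP_j(A(\zeta)).$$

Let $V_\lambda$ be the open set of those $\zeta\in(-2,2)^n$ for which all points $(A(\zeta),P_j(A(\zeta)))$ have distance less than $(L+6)\eta$ from $\operatorname{gph}\partial_CU_i$. These objects have bounded complexity, and the $\omega_{\lambda,j}$ are polynomial vector fields of bounded degree. By Lemma 2.1,

$$\int_I|\langle\omega_{\lambda,j}\circ\zeta,\zeta'\rangle-(\Psi_\lambda\circ\zeta)'|=O(\eta)\tag{7}$$

for every map $\zeta\colon I\to V_\lambda$ of bounded complexity.

Let $Z\subset[0,1]^n$ be a nonempty finite set of Clarke critical points of $G$ whose values differ pairwise by more than $\eta$. We shall show that

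$$\#Z=O(N^{n+2\varepsilon}).\tag{8}$$

Write $\mathbf g=(g_1,\dots,g_k)$. For $\zeta\in Z$, Lemma 1.1 and Carathéodory's theorem give

$$0=\sum_{l=0}^n\sigma_l\sum_{i=1}^k\theta_i^lp_i^l,\qquad \theta^l\in\partial_C\Theta(\mathbf g(\zeta)),\quad p_i^l\in\partial_ag_i(\zeta),$$

with convex weights $\sigma_l$. Each $p_i^l$ belongs to $\partial_a\psi_{i,c}(\zeta)$ for some $c$ with $\psi_{i,c}(\zeta)=g_i(\zeta)$. Choose $P$ for the point $A_{i,c}(\zeta)$ according to Corollary 2.2, and declare $\lambda=(i,c,P)$ to be used at $\zeta$. Then

$$\zeta\in V_\lambda,\qquad|\Psi_\lambda(\zeta)-g_i(\zeta)|=O(\eta).\tag{9}$$

By Lemma 2.2 and Corollary 2.2, there is a normalized affine combination $q_i^l$ of the fields $\omega_{\lambda,j}$ with $|p_i^l-q_i^l(\zeta)|=O(\eta)$. Thus

$$\theta^l\in\Xi^\Theta_\eta(\mathbf g(\zeta)),\qquad\Big|\sum_{l,i}\sigma_l\theta_i^lq_i^l(\zeta)\Big|=O(\eta).\tag{10}$$

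Keep the labels and all of $\sigma_l,\theta^l,q_i^l$ fixed, and move the points slightly so that $Z$ becomes generic. Relations (9) and (10) and the separation of the values remain valid. Criticality itself will not be needed again.

Every $\mu\in\mathscr L_i$ satisfies $\Psi_\mu\ge g_i-L\eta$ on $(-2,2)^n$. By (9), Lemma 2.3 therefore applies with a constant multiple of $\eta$. Let $Z'$ and $Y$ be the resulting sets, and put $\tau=N^\varepsilon\eta$. Since $\varepsilon$ is small, $\tau$ tends to zero with $\eta$.

For each $i$, choose one label of $\mathscr L_i$ used in $Z'$, and denote its function by $\Psi_i$. Put $\Psi=(\Psi_1,\dots,\Psi_k)$. By (9) and assertion 3 of Lemma 2.3,

$$|\Psi-\mathbf g|=O(\tau)\quad\text{on }Z'.\tag{11}$$

Consider all fields $\omega_{\lambda,j}$ for which $\lambda\in\mathscr L_i$ is used in $Z'$. They lie in a space of bounded dimension, so they have a frame $\Omega_i$ with $O(1)$ elements. For each of these labels, $Y\subseteq V_\lambda$ and $|\Psi_\lambda-\Psi_i|=O(\tau)$ on $Y$. Hence (7) and (1) yield

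$$\int_I|\langle\omega\circ\zeta,\zeta'\rangle-(\Psi_i\circ\zeta)'|=O(\tau)\qquad(\omega\in\Omega_i)\tag{12}$$

for every map $\zeta\colon I\to Y$ of bounded complexity.

For a large constant $C$, let $Y^*$ consist of the points $\zeta\in Y$ with the following property. There are convex weights $\sigma_0,\dots,\sigma_n$, vectors $\theta^l\in\Xi^\Theta_{C\tau}(\Psi(\zeta))$, and numbers $c^l_{i,\omega}\in[-C,C]$ such that

$$\sum_{\omega\in\Omega_i}c^l_{i,\omega}=1\quad\forall i,l,\qquad\Big|\sum_{l,i}\sigma_l\theta^l_i\sum_{\omega\in\Omega_i}c^l_{i,\omega}\,\omega(\zeta)\Big|\le C\eta.\tag{13}$$

This set has bounded complexity. It contains $Z'$, by (10), (11), and the definition of a frame.

Put $I=\Theta(\Psi(Y^*))$. For $v\in I$ select a point $\zeta(v)\in Y^*$ with $\Theta(\Psi(\zeta(v)))=v$, together with the data in (13), all with bounded complexity. Outside a finite set, (13) implies

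$$\begin{aligned}1=(\Theta\circ\Psi\circ\zeta)'\le{}&\sum_l|(\Theta\circ\Psi\circ\zeta)'-\langle\theta^l,(\Psi\circ\zeta)'\rangle|\\&+O(1)\sum_i\sum_{\omega\in\Omega_i}|(\Psi_i\circ\zeta)'-\langle\omega\circ\zeta,\zeta'\rangle|+C\eta|\zeta'|.\end{aligned}$$

Integrate over $I$. The three terms contribute $O(\tau)$, by Lemma 2.1, (12), and (1), respectively. Thus $I$ has measure $O(\tau)$, and it has $O(1)$ components.

By (11), the $\eta$-separated set $G(Z')$ lies within distance $O(\tau)$ of $I$. It follows that $\#Z'=O(\tau/\eta)=O(N^\varepsilon)$. Assertion 1 of Lemma 2.3 now gives (8).

Sum over the $O(\eta^{-n/s})$ cubes $Q$. The Clarke critical values coming from the fixed bounded set are covered by

$$O\big(\eta^{-n/s-(m/r+\varepsilon)(n+2\varepsilon)}\big)$$

intervals of length $2\eta$. Letting $\varepsilon\downarrow0$ and exhausting $\mathbb R^n$, we obtain $\dim_H\Sigma_C(G)\le mn/r+n/s$. Take $s=r$, or let $s\to\infty$. ∎

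COROLLARY 2.3. *Let $G$ be as in Theorem 2.2. Suppose that $r>mn+n$, or that $r>mn$ and the data are smooth in the parameter. Then $\Sigma_C(G)$ is Lebesgue null, and almost every level set of $G$ is empty or a Lipschitz hypersurface.*

*Proof.* The dimension of $\Sigma_C(G)$ is less than one. At every other level, apply Clarke's implicit function theorem [7, Section 7.1]. ∎

Theorem 2.2 includes problems on compact smooth $m$-dimensional manifolds. Indeed, such a manifold is covered by finitely many coordinate cubes, and the minimum over these can be absorbed into $\Theta$.

We now show that the exponents $m/r$ and $mn/r$ are exact. The construction adapts the classical device of adding Cantor sets of critical values; compare [10]. For $j\ge1$ and a positive integer $p$, put

$$\varepsilon_j=\begin{cases}2^{-rj}j^{-2r-1},&r\ge m,\\2^{-mj}(1+1/j),&r<m,\end{cases}\qquad K_p=\Big\{\sum_{j\ge1}d_j\varepsilon_j\ \Big|\ d_j\in\{0,\dots,2^p-1\}\Big\}.$$

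In both cases $\varepsilon_{j+1}<2^{-m}\varepsilon_j$, so $K_1$ and $K_m$ are Cantor sets.

PROPOSITION 2.1. *For $p\ge m$ one has $\dim_HK_p=\min\{1,p/r\}$, and $K_p$ has positive measure if also $p>r$. Moreover, there are $\alpha,\beta\in\mathscr C^r(\mathbb R^m)$ such that*

$$\operatorname{dist}(t,K_m)=\min_{x\in[0,1]^m}\max\{t-\alpha(x),\beta(x)-t\}\qquad\forall t\in\mathbb R.\tag{14}$$

*Proof.* If $r<m$, then $K_m\subseteq K_p$, and $K_m$ has measure

$$\lim_{j\to\infty}2^{mj}(2^m-1)\sum_{i>j}\varepsilon_i=1.$$

If $m\le r<p$, then $\varepsilon_j\le2^p\varepsilon_{j+1}$ for large $j$. Greedy expansion shows that $K_p$ contains an interval.

If $m\le p\le r$, the first $j$ digits determine $2^{pj}$ intervals of length less than $\varepsilon_j$, whose left endpoints are at least $\varepsilon_j$ apart. Give each of them mass $2^{-pj}$. Since $\varepsilon_j=2^{-(r+o(1))j}$, these covers and the mass distribution principle give $\dim_HK_p=p/r$.

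To prove (14), note that $2^j\varepsilon_j\to0$, so $K_1$ is null. It has $2^{j-1}$ gaps of generation $j$, each of length at most $\varepsilon_j$. Construct a symmetric Cantor set in $[0,1]$ whose $2^{j-1}$ gaps of generation $j$ have length $\gamma_j=2^{-j}j^{-2}$. This is possible because the total length of the gaps is $\pi^2/12<1$. Match these gaps with those of $K_1$, preserving generation and order.

In the left half of each gap place a nonnegative smooth bump, rescaled from a fixed one, whose integral is the length of the matching gap of $K_1$. Let $\beta_0$ be the primitive of the sum of these bumps with $\beta_0(0)=0$. Define $\alpha_0$ in the same way, using the right halves.

The bumps have disjoint supports. Those of generation $j$ have $\mathscr C^{r-1}$ norm $O(\varepsilon_j\gamma_j^{-r})$, which tends to zero. Thus $\alpha_0,\beta_0\in\mathscr C^r$. On the auxiliary Cantor set the two functions agree, and they map it onto $K_1$. In a gap we have $\alpha_0\le\beta_0$, and at each point one of the two values is an endpoint of the matching gap of $K_1$.

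Put

$$\alpha(x)=\sum_{l=1}^m2^{l-1}\alpha_0(x_l),\qquad\beta(x)=\sum_{l=1}^m2^{l-1}\beta_0(x_l).$$

For $x\in[0,1]^m$, the interval $[\alpha(x),\beta(x)]$ contains a point $a\in K_m$. So the maximum in (14) is at least $|t-a|$. Conversely, each $a\in K_m$ equals $\alpha(x)=\beta(x)$ for some $x$. This proves (14). ∎

THEOREM 2.3. *Let $m,n,r$ be positive integers. There are value functions of type $(m,r)$ on $\mathbb R^n$, each with an objective which is the maximum of two functions affine in $z$, that give the following examples:*

1. *A single value function $g$ with $\dim_H\Sigma_a(g)=\min\{1,m/r\}$.*
2. *A single value function $g$ with $\dim_H\Sigma_C(g)=\min\{1,mn/r\}$.*
3. *A sum $G$ of $n$ value functions with $\dim_H\Sigma_a(G)=\min\{1,mn/r\}$.*

*The set in assertion 1 has positive measure if $r<m$. Those in assertions 2 and 3 have positive measure if $r<mn$.*

*Proof.* The upper bounds follow from Theorems 2.1 and 2.2. Write $K=K_m$ and

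$$h(t)=t+2\operatorname{dist}(t,K).$$

The right endpoint of every bounded gap of $K$ is a local minimizer of $h$, and these endpoints are dense in $K$. Hence $g(z)=h(z_1)$ satisfies $K\subseteq\Sigma_a(g)$. Together with Proposition 2.1, this proves assertion 1.

Put $b_i=2^{m(i-1)}$ for $i=1,\dots,n$. Then $\{\langle b,z\rangle\mid z\in K^n\}=K_{mn}$. Every point of $K^n$ is a limit of local minimizers of $G(z)=\sum_ib_ih(z_i)$. So $K_{mn}\subseteq\Sigma_a(G)$, which proves assertion 3.

For assertion 2, choose nondegenerate closed intervals $I_1,\dots,I_n\subset(0,1)$ with neighborhoods whose closures are disjoint. Choose smooth functions $\chi\colon\mathbb R\to[0,1]$, $\nu\colon\mathbb R\to\mathbb R^n$, and $V\colon\mathbb R\to[0,1]$ as follows. The function $\chi$ maps each $I_i$ onto $[0,1]$. The function $\nu$ equals the unit vector $e_i$ on the neighborhood of $I_i$. The function $V$ vanishes on the $I_i$ and equals one outside their neighborhoods.

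With $y(x)=(\chi(x_1),x_2,\dots,x_m)$ and $\rho=\sum_ib_i$, take the objective

$$\langle b,z\rangle+\rho V(x_1)+\rho\max\{\langle\nu(x_1),z\rangle-\alpha(y(x)),\ \beta(y(x))-\langle\nu(x_1),z\rangle\}.$$

It has the required form. The maximum is nonnegative, so points with $V(x_1)=1$ are not optimal when $z$ is near $K^n$. By (14), the value function is given there by

$$g(z)=\langle b,z\rangle+\rho\min_i\operatorname{dist}(z_i,K).\tag{15}$$

Fix $z\in K^n$ and an index $i$. Move the other coordinates slightly, to points outside $K$. Move the $i$th coordinate into a nearby gap, so close to its right endpoint that this coordinate alone attains the minimum in (15). Near the resulting point, $g$ is affine with gradient $b-\rho e_i$. Thus $b-\rho e_i\in\partial_ag(z)$ for every $i$, and

$$0=\sum_i\frac{b_i}{\rho}(b-\rho e_i)\in\partial_Cg(z).$$

Therefore $K_{mn}\subseteq\Sigma_C(g)$, and Proposition 2.1 completes the proof. ∎

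Example (15) shows the effect of convexification directly. Near $K^n$, the approximate subdifferential lies in the cross

$$b+\rho\bigcup_i[-e_i,e_i],$$

which misses the origin when $n\ge2$. So none of the Clarke critical points in $K^n$ is critical for the approximate subdifferential. Assertion 3 shows, on the other hand, that the advantage in the exponent disappears for sums of $n$ value functions.

Three points are not settled here. We do not decide whether $\Sigma_C(G)$ is null at the endpoint $r=mn$ for data smooth in the parameter. We do not claim that the additional term $n/r$ is necessary for general $\mathscr C^r$ data. Finally, the examples use a maximum of two smooth functions, so they do not establish sharpness within the smaller class of smooth objectives.
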